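# Fastest almost sure coupling of empirical cdfs and copulas for absolutely continuous vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an i.i.d. sample from a cdf $F$ on $\mathbb R^d$ with an arbitrary density $f$, we determine how fast representers $\hat X_n$ of the empirical cdfs can converge almost surely to a representer $\hat X$ of $F$, conditionally on the sample. Let $\Lambda$ be the upper limit of $nv_df(\hat X)|\hat X_n-\hat X|^d/\log\log n$, where $v_d$ is the volume of the unit ball. For $d\ge2$, the smallest possible value is $\Lambda=1$, and a single coupling obeys the same integral test as the nearest neighbour of $\hat X$ in the sample. For $d=1$, $\Lambda$ can be made finite but never bounded. Its optimal law, for all nondecreasing concave losses at once, is explicit and has tail asymptotic to $(2t)^{-1/2}$. For $d\ge2$, the same optimal rate and constant hold for representers of genuine empirical copulas, provided the marginals are continuous and the copula has a density. The proofs rest on a local, asymptotic form of Hall's marriage condition.

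*AMS subject classifications:* 60F15, 60B10, 62G30, 62H05.

*Keywords:* Skorokhod representation; Maximal coupling; Law of the iterated logarithm; Empirical copula; Optimal matching.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. vectors in $\mathbb R^d$ with cdf $F$ and law $\mu$. Let $F_n$ be the empirical cdf, and put $N_n(A)=\#\{i\le n:X_i\in A\}$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $\lambda$ for Lebesgue measure, and $v_d=\lambda(B(0,1))$. Unless otherwise stated, $\mu$ has a Borel density $f$, on which nothing else is assumed. For $n\ge16$ and $f(x)>0$, set
$$\ell_n=\log\log n,\qquad \rho_n=(\ell_n/n)^{1/d},\qquad r_n(x)=(v_df(x))^{-1/d}\rho_n .$$

### 1.1. Couplings of the empirical cdf

Fix a realization of the sample. A *coupling* is a family of *representers* $\hat X_n\sim F_n$, $n\ge1$, and $\hat X\sim F$, defined on one auxiliary space with probability $P^*$. It may depend on $F$ and on the whole sample.

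For purely discrete $F$, Faugeras [8, Proposition 2.2] used a construction of Thorisson [20] to obtain a coupling and a finite random integer $\mathcal N$ such that $\hat X_n=\hat X$ for $n\ge\mathcal N$. From this he derived the a.s. convergence of representers of the empirical copula.

When $F$ has a density, equality is impossible, although Skorokhod's theorem still gives $\hat X_n\to\hat X$ a.s. What replaces eventual equality? In other words, how small can $|\hat X_n-\hat X|$ be kept from a finite random time on? We shall see that the relevant quantity is
$$\Lambda=\limsup_{n\to\infty}\frac{n\,v_d\,f(\hat X)\,|\hat X_n-\hat X|^d}{\log\log n}=\limsup_{n\to\infty}\Big(\frac{|\hat X_n-\hat X|}{r_n(\hat X)}\Big)^d. \tag{1}$$

### 1.2. Rates obtained from optimal matching

Consider first the uniform law on $[0,1]^d$. For $d=1$, the usual quantile coupling converges at the rate $(\ell_n/n)^{1/2}$. For $d\ge2$, one can glue along $\hat X$ the transport plans that minimize the largest displacement. This displacement has order $(\log n)^{3/4}n^{-1/2}$ for $d=2$ (Leighton and Shor [14]) and $(\log n/n)^{1/d}$ for $d\ge3$ (Shor and Yukich [17]).

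García Trillos and Slepčev [10] extended these upper bounds to densities bounded above and below on bounded connected Lipschitz domains. Cheng, Otto, Palmieri and Wachtel [4] recently characterized the leading constant on the square. For the uniform law in low dimension, even the mean displacement is large: it is at least of order $n^{-1/2}$ for $d=1$, and $(\log n/n)^{1/2}$ for $d=2$ (Ajtai, Komlós and Tusnády [1]).

The work closest to ours is that of del Barrio and Matrán [7]. For the uniform law, they showed that trimming a fixed fraction of the empirical measure reduces the transport cost to $O_P(n^{-1/d})$ in every dimension, and they observed that the problem thereby becomes local. A coupling must have exact marginals, so no mass can be discarded. However, the event $\{\mathcal N>n\}$ acts as a trimming whose size may tend to zero arbitrarily slowly.

### 1.3. Outline

Section 2 turns this observation into a necessary and sufficient condition for the existence of a coupling. Section 3 contains the main results. For every density and every $d$, the optimal a.s. rate is $(\log\log n/n)^{1/d}$, which is faster than the a.s. rates recalled above. The constant depends on the dimension as follows.

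- For $d\ge2$, the only obstruction is that $\hat X_n$ has to be a sample point. The optimal value is $\Lambda=1$, and there is an exact, distribution-free integral test (Theorem 3.1 and Corollary 3.2).
- For $d=1$, no coupling makes $\Lambda$ bounded, and we find the optimal law of $\Lambda$ (Theorem 3.3 and Corollary 3.4). For instance, for $c>1$ the largest possible value of $P^*(\Lambda\le c)$ is $1/\big(c\log\frac{c}{c-1}\big)$.

Section 4 treats empirical copulas. Unlike [8], which allows ergodic samples, we assume independence in all these results.

## 2. Couplings with eventually satisfied constraints

### 2.1. An asymptotic Hall condition

In this subsection the sample is a fixed sequence of points. A representer of $F_n$ can be written $X_{I_n}$, with $I_n$ uniform on $\{1,\dots,n\}$.

Let $(T,\pi)$ be a probability space. For $\varepsilon\in(0,1)$ and $z\in T$, let $\Gamma_n^\varepsilon(z)\subset\{1,\dots,n\}$ be a set of admissible indices, measurable in $z$ and nondecreasing in $\varepsilon$. Put $\Gamma_n^\varepsilon(A)=\bigcup_{z\in A}\Gamma_n^\varepsilon(z)$. The following statement combines the Hall–Strassen condition [19] with the idea behind Thorisson's coupling.

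**Proposition 2.1.** *The following are equivalent.*

(i) *There exist $Z\sim\pi$ and variables $I_n$, uniform on $\{1,\dots,n\}$, such that for every $\varepsilon$, a.s., $I_n\in\Gamma_n^\varepsilon(Z)$ for all large $n$.*

(ii) *For every $\varepsilon$, there exist a set $H$ with $\pi(H)\ge1-\varepsilon$ and an integer $m$ such that*
$$\#\Gamma_n^\varepsilon(A)\ge(1-\varepsilon)\,n\,\pi(A)\quad\text{for all } n\ge m\text{ and all measurable }A\subset H. \tag{2}$$

**Proof.** Assume (i). The functions
$$q_m(z)=P^*\big(I_n\in\Gamma_n^\varepsilon(Z)\text{ for all }n\ge m\mid Z=z\big)$$
increase to $1$ a.e. Take $H=\{q_m\ge1-\varepsilon\}$ with $m$ large. For $A\subset H$ and $n\ge m$, we have $(1-\varepsilon)\pi(A)\le P^*(I_n\in\Gamma_n^\varepsilon(A))$, which is (2).

Assume (ii). Let $H_j,m_j$ correspond to $\varepsilon_j=2^{-j}$, with $m_j$ strictly increasing. Take $Z\sim\pi$ and an independent variable $W$ uniform on $[0,1]$, and set $E_j=\{Z\in H_j,\ W>\varepsilon_j\}$.

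For $m_j\le n<m_{j+1}$, split $H_j$ into the finitely many pieces on which $\Gamma_n^{\varepsilon_j}$ is constant. Give a piece $A$ the demand $(1-\varepsilon_j)\pi(A)$, and give each index the supply $1/n$. By the weighted form of Hall's theorem [9], the demands in a finite bipartite graph can be met if no set of vertices demands more than its neighbours supply. This condition holds by (2).

Using additional randomization, we can therefore define $I_n$ on $E_j$ so that $I_n\in\Gamma_n^{\varepsilon_j}(Z)$ a.s. on $E_j$, and $P^*(E_j,\ I_n=i)\le1/n$ for all $i$. On $E_j^c$, draw $I_n$ with probabilities proportional to $1/n-P^*(E_j,\ I_n=i)$. Then $I_n$ is uniform. For $n<m_1$, take any uniform $I_n$. Since $P^*(E_j^c)\le2^{1-j}$, the Borel–Cantelli lemma gives (i). □

**Remark 1.** For discrete $\mu$, take $\pi=\mu$, $\Gamma_n^\varepsilon(z)=\{i\le n:X_i=z\}$, and let $H$ be a large finite set of atoms. This recovers Proposition 2.2 of [8].

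The slack in (2) makes it enough to check Hall's condition near one point at a time. Let $p:T\to\mathbb R^d$ be measurable.

**Proposition 2.2.** *Suppose that for every $\varepsilon$ there exist a set $D\subset T$ with $\pi(D)>1-\varepsilon$ and a constant $b$ with the following property. For every integer $K\ge 1$ and almost every $z\in D$, for all large $n$,*

(a) *$|X_i-p(z)|\le b\rho_n$ for all $i\in\Gamma_n^\varepsilon(z)$;*

(b) *$\#\Gamma_n^\varepsilon(A)\ge n\pi(A)$ for every measurable $A\subset D$ with $p(A)\subset B(p(z),K\rho_n)$.*

*Then the conditions of Proposition 2.1 hold.*

**Proof.** Condition (b) is equivalent to the finitely many inequalities
$$n\,\pi\{z'\in D:\ |p(z')-p(z)|\le K\rho_n,\ \Gamma_n^\varepsilon(z')\subset J\}\le\#J,\qquad J\subset\{1,\dots,n\}.$$
It is thus a measurable condition on $z$. In our applications, it is jointly measurable in $z$ and the sample.

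Choose $K$ with $(K/(K+2b))^d\ge1-\varepsilon$. Let $H$ be the set of $z\in D$ at which (a) and (b) hold for all $n\ge m$. For $m$ large, $\pi(H)\ge1-\varepsilon$.

Given $A\subset H$, $n\ge m$ and $y\in\mathbb R^d$, put $A_y=\{z\in A:|p(z)-y|\le K\rho_n/2\}$. If $A_y$ is nonempty, (b) applies at any of its points. Together with (a), this gives, for every $y$,
$$n\pi(A_y)\le\#\Gamma_n^\varepsilon(A_y)\le\#\{i\in\Gamma_n^\varepsilon(A):|X_i-y|\le(K/2+b)\rho_n\}.$$
Integration in $y$ yields $n\pi(A)(K/2)^d\le\#\Gamma_n^\varepsilon(A)\,(K/2+b)^d$, hence (2). □

### 2.2. The sample near a fixed point

Let $x$ be a Lebesgue point of $f$ with $f(x)>0$. For every $K$, uniformly over Borel sets $A\subset B(x,K\rho_n)$,
$$\frac{n\mu(A)}{\ell_n}=\frac{\lambda(A)}{v_d\,r_n(x)^d}+o(1). \tag{3}$$

For $0\le a\le t$, let $h(a,t)=t-a+a\log(a/t)$. This function decreases in $a$ from $t$ to $0$. By Chernoff's bound, a binomial variable with mean at least $t$ is at most $a$ with probability at most $e^{-h(a,t)}$.

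Set $\varphi(t)=0$ for $t\le1$. For $t>1$, let $\varphi(t)$ be the solution $a\in(0,t)$ of $h(a,t)=1$. With $s=\varphi(t)/t$,
$$t=\frac1{1-s+s\log s},\qquad \varphi'(t)=\frac{1-s}{\log(1/s)},\qquad 0<s<1. \tag{4}$$
As $s$ increases from $0$ to $1$, $t$ increases from $1$ to $\infty$ and $\varphi'(t)$ increases from $0$ to $1$. Thus $\varphi$ is convex and $1$-Lipschitz, and $\varphi'$ is the cdf of a probability $\nu_*$ on $(1,\infty)$. Integrating, and expanding (4) at $s=1$, we find
$$\int(t-c)_+\,\nu_*(dc)=\varphi(t),\qquad \nu_*((t,\infty))\sim(2t)^{-1/2},\qquad t-\varphi(t)\sim(2t)^{1/2}, \tag{5}$$
the last two relations as $t\to\infty$.

The next lemma is a version of the nonstandard laws of the iterated logarithm of Kiefer [12] and of Deheuvels and Mason [6].

**Lemma 2.3.** *Let $x$ be a Lebesgue point with $f(x)>0$. With probability one, for all bounded open sets $S$,*
$$\liminf_{n\to\infty}\frac{N_n(x+r_n(x)S)}{\ell_n}\ge\varphi\Big(\frac{\lambda(S)}{v_d}\Big), \tag{6}$$
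*and equality holds for all open or closed balls $S$ of positive radius centred at the origin.*

**Proof.** See the Appendix. □

Finally, put $\Delta(x,y)=\mu(B(x,|y-x|))$. For fixed $x$, the variables $\Delta(x,X_i)$ are i.i.d. and uniform on $[0,1]$. Call a positive sequence $(c_n)$ *regular* if, ultimately, $c_n$ is nondecreasing and $c_n/n$ is nonincreasing. For such sequences, Robbins and Siegmund [16] (see also Klass [13]) proved that the event $\{n\min_{i\le n}\Delta(x,X_i)\ge c_n\text{ infinitely often}\}$ has probability $0$ or $1$ according as
$$\sum_n\frac{c_n}{n}\,e^{-c_n} \tag{7}$$
converges or diverges. Taking $c_n=\ell_n$ and using (3), we get, with probability one,
$$\limsup_{n\to\infty}\ \min_{i\le n}\frac{|X_i-x|}{r_n(x)}\ge1. \tag{8}$$

For a given sample, call $x$ *typical* if it is a Lebesgue point with $f(x)>0$ at which (8) and the conclusions of Lemma 2.3 hold. The latter reduce to countably many conditions, as shown in the Appendix. By Fubini's theorem, for almost every sample, $\mu$-almost every point is typical.

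## 3. Fastest coupling of the empirical cdf

### 3.1. Dimension at least two

**Theorem 3.1.** *Let $d\ge2$, and let $F$ have a density. For almost every i.i.d. sample, there exist a coupling and a finite random integer $\mathcal N$ such that, for each $n\ge\mathcal N$, at least one of the following holds:*

(i) *$\hat X_n$ is a nearest neighbour of $\hat X$ among $X_1,\dots,X_n$;*

(ii) *$n\,\Delta(\hat X,\hat X_n)\le\log\log n$.*

**Proof.** The set $B_n(y)=\{u:\Delta(y,u)\le\ell_n/n\}$ is a closed ball centred at $y$, of mass exactly $\ell_n/n$, and it decreases with $n$. Denote its radius by $R_n(y)$. Let $\Gamma_n(y)$ be the set of $i\le n$ such that $X_i$ lies in $B_n(y)$ or is a nearest neighbour of $y$. We apply Proposition 2.2 with $\pi=\mu$, $p(y)=y$ and $\Gamma_n^\varepsilon=\Gamma_n$.

*Step 1: choice of $D$.* Let $\sigma$ be surface measure on the unit sphere. Let $\sigma_0$ be the measure of a cap $\{\theta:\theta\cdot e\ge1/2\}$, where $|e|=1$. For an integer $M$, put $E_M=\{y:|y|\le M,\ 1/M\le f(y)\le M\}$. Let $D_M$ be the set of Lebesgue points $z\in E_M$ such that
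$$\sigma\{\theta:z+s\theta\notin E_M\}\le\sigma_0/2\quad\text{for almost every } s\in(0,1/M).$$

We use a standard consequence of the spherical maximal theorem of Stein [18] ($d\ge3$) and Bourgain [2] ($d=2$). If $g$ is a bounded Borel function with compact support, then for almost every $z$ the mean of $g$ over the sphere of radius $s$ about $z$ tends to $g(z)$ as $s\to0$. Applied to the indicators of the sets $E_M$, this shows that the increasing sets $D_M$ satisfy $\mu(D_M)\to1$. Take $D=D_M$ with $\mu(D)>1-\varepsilon$.

Fix $x\in D$ and $K$, and write $r_n=r_n(x)$. By (3),
$$R_n(y)/r_n\to1\quad\text{uniformly in } y\in B(x,2K\rho_n). \tag{9}$$
Since $\varphi(2^d)>0$, Lemma 2.3 shows that, with probability one, $N_n(B(x,2r_n))>0$ for all large $n$. Hence condition (a) holds at $x$, with $b=2(M/v_d)^{1/d}$.

Put $V_n=D\cap B(x,K\rho_n)$. Call a Borel set $A\subset V_n$ *$n$-deficient* if $\#\Gamma_n(A)<n\mu(A)$. By Fubini's theorem, it remains to show that, with probability one, $n$-deficient sets exist for only finitely many $n$.

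*Step 2: the union of two balls.* We claim that there is $\kappa\in(0,1)$ with the following property for all large $n$. Let $0<\tau\le1$, and let $y,z\in D\cap B(x,2K\rho_n)$ be at distance at least $w=(\tau/(2Mv_d))^{1/d}\rho_n$. Then
$$n\,\mu(B_n(y)\cup B_n(z))\ge\ell_n(1+2\kappa\tau^{1/d}). \tag{10}$$

By symmetry, assume that $R:=R_n(z)\ge R_n(y)$. Since $f(x)\le M$, (9) gives, for large $n$,
$$w\le(2Mv_d)^{-1/d}\rho_n\le R<1/M.$$
Consider the points $z+s\theta$ with $|\theta|=1$, $R-w/2<s\le R$ and $\theta\cdot(z-y)\ge|z-y|/2$. They lie in $B_n(z)$. They lie outside $B_n(y)$, because
$$|z+s\theta-y|\ge s+\theta\cdot(z-y)>R.$$
As $z\in D$, these points carry a mass of at least $M^{-1}(\sigma_0/2)(w/2)(R/2)^{d-1}$. This is at least a positive constant times $\tau^{1/d}\ell_n/n$, which proves (10).

*Step 3: small deficient sets.* Since $d\ge2$, there is $\eta\in(0,1)$ such that $\tau\log(2e/\tau)\le\kappa\tau^{1/d}/2$ for $0<\tau\le\eta$. Let $n_k=\lceil\exp(k/\log k)\rceil$, and write $m=n_k$, $m'=n_{k+1}$ and $\ell=\ell_{m'}$. Then
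$$\ell=\log k-\log\log k+o(1),\qquad m/m'=1-O(1/\ell).$$
For large $k$, we also have $V_m\subset B(x,2K\rho_{m'})$.

Let $\mathcal E_k$ be the event that, for some $n\in[m,m']$, there is an $n$-deficient set $A$ with $j:=\#\Gamma_n(A)\le\eta\ell$. Such a set is nonempty, and every point has a nearest neighbour, so $j\ge1$. Moreover $A\subset V_m$ and $\mu(A)>j/m'$.

Put $w_j=(j/(2Mv_dm'))^{1/d}$. Since $f\le M$ on $A$, a ball of radius $w_j$ contains at most half the mass of $A$. The pairs $(y,z)\in A^2$ with $|y-z|\ge w_j$ therefore have $\mu\otimes\mu$-measure at least $\mu(A)^2/2\ge1/(2m'^2)$. Each of them satisfies
$$N_m\big(B_{m'}(y)\cup B_{m'}(z)\big)\le j. \tag{11}$$

Now fix $1\le j\le\eta\ell$ and a pair $(y,z)\in V_m^2$ with $|y-z|\ge w_j$. Set $\tau=j/\ell$, and note that $\ell\tau^{1/d}\ge\sqrt\ell$. By (10), for large $k$, the binomial variable in (11) has mean at least
$$(m/m')\,\ell\,(1+2\kappa\tau^{1/d})\ge t:=\ell(1+\kappa\tau^{1/d}).$$
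Since $t\le2\ell$,
$$h(j,t)=t-j\log(et/j)\ge\ell+\ell\big(\kappa\tau^{1/d}-\tau\log(2e/\tau)\big)\ge\ell+\kappa\sqrt\ell/2 .$$
So (11) has probability at most $\exp(-\ell-\kappa\sqrt\ell/2)$.

Apply Markov's inequality to the $\mu\otimes\mu$-measure of those pairs that satisfy (11), and sum over $j$. As $m'\mu(V_m)=O(\ell)$,
$$P(\mathcal E_k)\le 2\ell\,m'^2\mu(V_m)^2\,e^{-\ell-\kappa\sqrt\ell/2}=O\big(\ell^3e^{-\ell-\kappa\sqrt\ell/2}\big)=O\Big(\frac1{k\log^2k}\Big).$$
By the Borel–Cantelli lemma, with probability one, for large $n$ every $n$-deficient set has $n\mu(A)>\eta\ell_n$.

*Step 4: the remaining deficient sets.* Consider a sample for which $x$ is typical. Suppose that, along a subsequence, there are $n$-deficient sets $A_n$ with $n\mu(A_n)>\eta\ell_n$. Along a further subsequence, $n\mu(A_n)/\ell_n\to s^d$ for some $s\in(0,\infty)$, and the closures of $(A_n-x)/r_n$ converge in the Hausdorff metric to a compact set $Q$. Every neighbourhood of $Q$ eventually contains these sets, so (3) gives $\lambda(Q)\ge v_ds^d$.

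For $\delta\in(0,1)$, let $S=\{u:\operatorname{dist}(u,Q)<1-\delta\}$. By the Brunn–Minkowski inequality, $\lambda(S)\ge v_d(s+1-\delta)^d$. By (9), the set $x+r_nS$ is eventually contained in $\bigcup_{y\in A_n}B_n(y)$, so that
$$N_n(x+r_nS)\le\#\Gamma_n(A_n)<n\mu(A_n).$$
Using (6) and letting $\delta\to0$, we obtain $\varphi((1+s)^d)\le s^d$, that is, $h(s^d,(1+s)^d)\le1$. But for $d\ge2$,
$$h\big(s^d,(1+s)^d\big)=(1+s)^d-s^d-ds^d\log(1+1/s)>(1+s)^d-s^d-ds^{d-1}\ge1. \tag{12}$$
This contradiction completes the proof. □

**Corollary 3.2.** *Let $d\ge2$, let $F$ have a density, and let $(c_n)$ be regular. For almost every i.i.d. sample, the following hold.*

(i) *The coupling of Theorem 3.1 has $\Lambda=1$ a.s., and every coupling has $\Lambda\ge1$ a.s.*

(ii) *If the series (7) converges, the coupling of Theorem 3.1 satisfies $n\Delta(\hat X,\hat X_n)<c_n$ for all large $n$, a.s. If it diverges, every coupling satisfies $n\Delta(\hat X,\hat X_n)\ge c_n$ infinitely often, a.s.*

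**Proof.** By Fubini's theorem, for almost every sample, the conclusion of the Robbins–Siegmund test holds at $\mu$-almost every $x$. Every coupling has $\hat X_n\in\{X_1,\dots,X_n\}$ a.s. This gives the divergent case of (ii) and, by (8), the lower bound in (i).

If (7) converges, then
$$e^{-c_n}\sum_{\sqrt n\le k\le n}\frac1k=O\Big(\sum_{k\ge\sqrt n}\frac{c_k}ke^{-c_k}\Big)\to0,$$
so $c_n-\ell_n\to\infty$. Both alternatives of Theorem 3.1 then give $n\Delta(\hat X,\hat X_n)<c_n$ for large $n$. Finally, take $c_n=(1+\delta)\ell_n$ with rational $\delta>0$, and use (3) to get $\Lambda\le1$. □

For example, the bound $c_n=\log\log n+a\log\log\log n$ can be achieved if and only if $a>2$, whatever the density and the dimension $d\ge2$.

**Remark 2.** On the unit square, the a.s. rate $(\log\log n/n)^{1/2}$ is smaller than the lower bound $(\log n/n)^{1/2}$ of [1] for $E^*|\hat X_n-\hat X|$. There is no contradiction, since Theorem 3.1 does not restrict the displacement on the event $\{\mathcal N>n\}$.

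### 3.2. The real line

For $d=1$, the left side of (12) equals $1-s\log(1+1/s)$, which is less than $1$. Intervals that contain too few sample points now form a real obstruction, and the answer takes a different form.

**Theorem 3.3.** *Let $d=1$, and let $F$ have a density. For almost every i.i.d. sample, the following hold.*

(i) *Every coupling satisfies $E^*[(t-\Lambda)_+\mid\hat X]\le\varphi(t)$ a.s., for every $t>0$.*

(ii) *Conversely, let $\nu$ be a probability on $[0,\infty)$ such that*
$$\int(t-c)_+\,\nu(dc)\le\varphi(t)\quad\text{for all }t>0. \tag{13}$$
*Then there exist a coupling and a variable $L\sim\nu$, independent of $\hat X$, such that $\Lambda\le L$ a.s.*

(iii) *There is a coupling for which $\Lambda$ is independent of $\hat X$ and has law $\nu_*$, that is,*
$$P^*\Big(\Lambda\le\frac1{1-s+s\log s}\Big)=\frac{1-s}{\log(1/s)},\qquad 0<s<1.$$

**Proof.** Fix a sample for which $\mu$-almost every point is typical. Here $\rho_n=\ell_n/n$ and $r_n(x)=\rho_n/(2f(x))$.

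(i) Let $Y_m=\sup_{n\ge m}|\hat X_n-\hat X|/\rho_n$, so that $2f(\hat X)Y_m\downarrow\Lambda$. Fix $m$. Using a regular conditional law, put
$$g_b(y)=f(y)\,P^*(Y_m\le b\mid\hat X=y),\qquad b\ge0.$$
For $n\ge m$ and $s>0$, the inequality $|\hat X-x|/\rho_n+Y_m\le s$ implies $\hat X_n\in B(x,s\rho_n)$. Taking probabilities and dividing by $\rho_n$, we get
$$\frac{N_n(B(x,s\rho_n))}{\ell_n}\ge\int_{-s}^sg_{s-|u|}(x+\rho_nu)\,du .$$

Let $x$ be typical and a Lebesgue point of $g_b$ for all rational $b\ge 0$. This is the case for $\mu$-almost every $x$. By Lemma 2.3, the lower limit of the left side is $\varphi(2f(x)s)$. Since $g_b$ is nondecreasing in $b$, lower Riemann sums with rational nodes show that the lower limit of the right side is at least
$$2\int_0^sg_b(x)\,db=2f(x)\,E^*[(s-Y_m)_+\mid\hat X=x].$$
With $s=t/(2f(x))$, this gives $E^*[(t-2f(\hat X)Y_m)_+\mid\hat X]\le\varphi(t)$ a.s. Let $m\to\infty$.

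(ii) As $\varphi(1)=0$, the law $\nu$ is carried by $[1,\infty)$. We apply Proposition 2.2 with $T=\{f>0\}\times[1,\infty)$, $\pi=\mu\otimes\nu$, $p(y,c)=y$ and
$$\Gamma_n^\varepsilon(y,c)=\{i\le n:|X_i-y|\le(c+2\varepsilon)r_n(y)\}.$$
By Lusin's theorem, we can take $D=D_0\times[1,M]$, where $D_0$ is compact and the restriction of $f$ to $D_0$ is continuous and positive. Condition (a) is then immediate.

To check (b), let $x\in D_0$ be typical and write $r_n=r_n(x)$. Let $A\subset D$ be measurable, with $p(A)\subset B(x,K\rho_n)$. All the estimates below are uniform in $A$. For $(y,c)\in A$, let $J(y,c)$ be the open interval with centre $y$ and half-length $(c+\varepsilon)r_n$. By the continuity of $f$ on $D_0$, for large $n$ the set $\Gamma_n^\varepsilon(y,c)$ contains every $i\le n$ with $X_i\in J(y,c)$.

The union of these intervals lies in $B(x,K'r_n)$ for some constant $K'$, and it has finitely many components. Let $J$ be a component, of length $2tr_n$, so that $t\ge1+\varepsilon$. Let $A_J$ be the set of $(y,c)\in A$ with $J(y,c)\subset J$. For given $c$, the corresponding points $y$ lie in an interval of length $2(t-\varepsilon-c)_+r_n$. By (3) and (13),
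$$n\pi(A_J)/\ell_n\le\varphi(t-\varepsilon)+o(1).$$
On the other hand,
$$N_n(J)/\ell_n\ge\varphi(t)-o(1).$$
This bound is uniform over the intervals $J\subset B(x,K'r_n)$. To see this, apply (6) to the finitely many intervals with endpoints on a fine grid of $[-K',K']$, and use that $\varphi$ is Lipschitz.

By convexity, $\varphi(t)-\varphi(t-\varepsilon)\ge\varphi(1+\varepsilon)>0$. Thus $N_n(J)\ge n\pi(A_J)$ for large $n$, and summation over the components gives (b). Writing $Z=(\hat X,L)$ and $\hat X_n=X_{I_n}$, we obtain $\Lambda\le L$ a.s.

(iii) Apply (ii) to $\nu_*$. By (i) and (5), $E^*(t-\Lambda)_+\le E^*(t-L)_+$ for all $t$. Since $\Lambda\le L<\infty$, this forces $\Lambda=L$ a.s. □

**Corollary 3.4.** *Let $d=1$, and let $F$ have a density. For almost every i.i.d. sample, the following hold, with extrema taken over all couplings.*

(i) *For every nondecreasing concave $g\ge0$ on $[0,\infty)$, with $g(\infty)=\sup g$, we have $\min E^*g(\Lambda)=\int g\,d\nu_*$. In particular, for $\alpha>0$, $E^*\Lambda^\alpha$ can be finite if and only if $\alpha<1/2$.*

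(ii) *For every $c>1$,*
$$\max P^*(\Lambda\le c)=\frac1{c\,\log\frac c{c-1}}<1 .$$

(iii) *Let $(a_n)$ be positive and nondecreasing. There is a coupling with $|\hat X_n-\hat X|\le a_n\ell_n/n$ for all large $n$, a.s., if and only if $a_n\to\infty$.*

**Proof.** (i) Theorem 3.3(i) and (5) give $\Lambda\ge1$ a.s. and $E^*\min(\Lambda,t)\ge\int\min(c,t)\,\nu_*(dc)$. On $(0,\infty]$, the function $g$ is a nonnegative mixture of a constant and of the functions $\min(\cdot,t)$, $0<t\le\infty$. This gives the lower bound, which is attained by Theorem 3.3(iii). The claim about moments follows from (5).

(ii) Let $t_c$ correspond to $s=1-1/c$ in (4). Then $\beta=\varphi'(t_c)$ is the stated value. Formula (4) also gives $t_c-\varphi(t_c)/\beta=1/(1-s)=c$. So the tangent to $\varphi$ at $t_c$ is the line $t\mapsto\beta(t-c)$. By Theorem 3.3(i),
$$(t_c-c)\,P^*(\Lambda\le c)\le\varphi(t_c)=\beta(t_c-c).$$
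For the converse, let $\nu$ be obtained from $\nu_*$ by moving its mass $\beta$ on $[1,t_c]$ to the point $c$. The left side of (13) is then $\beta(t-c)_+$ for $t\le t_c$, and $\varphi(t)$ for $t\ge t_c$. Hence (13) holds by convexity, and Theorem 3.3(ii) applies.

(iii) If $a_n\to\infty$, any coupling with $\Lambda<\infty$ a.s. will do. If $a_n\le a$ for all $n$, such a coupling would have $\Lambda\le2af(\hat X)$. Theorem 3.3(i) would then give $t-\varphi(t)\le2af(\hat X)$ for all $t$, contrary to (5). □

**Remark 3.** The critical exponent $1/2$ is familiar from invariant matchings of two Poisson processes on the line; see Holroyd, Pemantle, Peres and Schramm [11]. Simultaneous optimality for all concave losses occurs in the work of Mörters and Redl [15] on unbiased shifts of Brownian motion. Those results concern a single displacement in a stationary model, whereas $\nu_*$ is the law of an upper limit over the whole sequence of sample sizes.

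## 4. Fastest coupling of empirical copulas

Suppose now that $d\ge2$, that $F$ has continuous marginals $G=(G_1,\dots,G_d)$, and that its copula $C$ has a density. In this section, $f$ denotes the density of $C$. Let $G_n$ be the vector of marginal empirical cdfs. A *genuine empirical copula* is any copula $C_n$ such that $F_n=C_n\circ G_n$. The copulas $C_n^1$ of [8], obtained by the distributional transform, are examples.

Passing to ranks moves the sample points by an amount of order $(\ell_n/n)^{1/2}$. In the bivariate case this is the order of $\rho_n$ itself, so the triangle inequality does not preserve the constant in Corollary 3.2. Nevertheless, the constant is unchanged.

**Theorem 4.1.** *Under these assumptions, for almost every i.i.d. sample and every choice of genuine empirical copulas $C_n$, there exist representers $\hat U_n\sim C_n$ and $\hat U\sim C$ on one probability space such that*
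$$\limsup_{n\to\infty}\frac{n\,v_d\,f(\hat U)\,|\hat U_n-\hat U|^d}{\log\log n}=1\quad\text{a.s.}$$
*For any other such representers, this upper limit is at least $1$ a.s.*

**Proof.** Replacing $X_i$ by $G(X_i)$ almost surely leaves the ranks unchanged, so we may assume that $F=C$. With probability one there are no ties. The values of $C_n$ on the grid of mesh $1/n$ are then prescribed, and $C_n$ gives mass $1/n$ to each of the $n$ grid cubes with upper corner $G_n(X_i)$. Thus a representer $\hat U_n$ determines a uniform index $I_n$ with $|\hat U_n-G_n(X_{I_n})|\le\sqrt d/n$. Conversely, any uniform index yields such a representer, by drawing from $C_n$ conditioned on the corresponding cube.

Define $\psi_n:\mathbb R^d\to\mathbb R^d$ coordinatewise. Interpolate each marginal empirical cdf linearly between the multiples of $1/\lceil\sqrt n\rceil$, and extend it by the identity outside $[0,1]$. Each slope is a binomial variable with mean of order $\sqrt n$, divided by that mean. By Chernoff's bounds and the Borel–Cantelli lemma, the slopes tend to $1$ uniformly, with probability one. Hence $\psi_n$ is eventually a bijection, and both $\psi_n$ and $\psi_n^{-1}$ are $(1+o(1))$-Lipschitz.

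By monotonicity, $|\psi_n-G_n|=O(n^{-1/2})=o(\rho_n)$ uniformly on $[0,1]^d$. Chung's law of the iterated logarithm [5] gives $\sup_{[0,1]^d}|G_n(u)-u|=O((\ell_n/n)^{1/2})$. Therefore, for some constant $K$ and all large $n$,
$$\sup_u|\psi_n(u)-u|\le(K-\sqrt d)\rho_n. \tag{14}$$
Since $|\hat U_n-\psi_n(X_{I_n})|=o(\rho_n)$, it suffices to prove the theorem with $\psi_n(X_{I_n})$ in place of $\hat U_n$. We absorb the displacement (14) by Lebesgue's density theorem, in the spirit of Cassels' lemma in Diophantine approximation [3].

*Lower bound.* It is enough to show that $\limsup_n\min_{i\le n}|\psi_n(X_i)-u|/r_n(u)\ge1$ for $\mu$-almost every $u$. Suppose not. Then there exist $a<1$, an integer $m$ and a compact set $H$ of positive measure such that the restriction of $f$ to $H$ is continuous and positive, and
$$\min_{i\le n}|\psi_n(X_i)-u|\le a\,r_n(u)\qquad(u\in H,\ n\ge m).$$
Let $x\in H$ be a typical point which is also a density point of $H$. By (14), there are points $u_n\in H$ with $|u_n-\psi_n(x)|=o(\rho_n)$. Applying the last display at $u_n$, and then the map $\psi_n^{-1}$, we get $\min_{i\le n}|X_i-x|\le(a+o(1))r_n(x)$. This contradicts (8).

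*Upper bound.* On $T=\{f>0\}$, with $\pi=\mu$, put
$$\Gamma_n^\varepsilon(u)=\{i\le n:|X_i-u|\le(1+\varepsilon)r_n(u)\}.$$
Define $\tilde\Gamma_n^\varepsilon$ in the same way, with $\psi_n(X_i)$ in place of $X_i$.

Fix $\varepsilon<1/3$. By Corollary 3.2(i) and Proposition 2.1, the sets $\Gamma_n^\varepsilon$ satisfy (2) on some set $H$. After shrinking $H$ by Lusin's theorem, we may assume that $H$ is compact, that $\mu(H)\ge1-2\varepsilon$, and that the restriction of $f$ to $H$ is continuous and positive. The theorems of Lebesgue and Egorov give $H'\subset H$ with $\mu(H')\ge1-3\varepsilon$ and
$$\sup_{u\in H'}\lambda\big(B(u,K\rho_n)\setminus H\big)=o(\rho_n^d). \tag{15}$$

Choose $\eta\in(0,1)$ such that $\sqrt d\,\eta\rho_n\le\varepsilon r_n(u)$ on $H$, and tile $\mathbb R^d$ by half-open cubes of side $\eta\rho_n$. For a Borel set $A\subset H'$, let $A'$ be the union of the sets $H\cap\psi_n^{-1}(Q)$ over the cubes $Q$ that meet $A$. The estimates below are uniform in $A$ and $Q$.

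Let $u\in A\cap Q$. By (14), $\psi_n^{-1}(Q)\subset B(u,K\rho_n)$, and this set has volume $(1+o(1))\lambda(Q)$. By (15) and the uniform continuity of $f$ on $H$,
$$\mu\big(H\cap\psi_n^{-1}(Q)\big)\ge(1-o(1))f(u)\lambda(Q)\ge(1-o(1))\mu(A\cap Q).$$
Summing over $Q$ gives $\mu(A')\ge(1-o(1))\mu(A)$.

Moreover, if $y\in H\cap\psi_n^{-1}(Q)$ and $i\in\Gamma_n^\varepsilon(y)$, then for large $n$
$$|\psi_n(X_i)-u|\le(1+o(1))(1+\varepsilon)r_n(y)+\sqrt d\,\eta\rho_n\le(1+3\varepsilon)r_n(u).$$
Consequently, for large $n$ and all Borel sets $A\subset H'$,
$$\#\tilde\Gamma_n^{3\varepsilon}(A)\ge\#\Gamma_n^\varepsilon(A')\ge(1-\varepsilon)n\mu(A')\ge(1-3\varepsilon)n\mu(A).$$
Proposition 2.1, applied to $\tilde\Gamma$, now provides the required $\hat U=Z$ and $I_n$. □

## Appendix

**Proof of Lemma 2.3.** Write $r_n=r_n(x)$. Every bounded open set can be approximated in measure from inside by interiors of finite unions of dyadic cubes. Every centred ball can be approximated from inside and outside by centred balls of rational radius. As $\varphi$ is continuous, it suffices to prove the lower bound for a fixed open set and the upper bound for a fixed closed ball. Put $t=\lambda(S)/v_d$.

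*Lower bound.* We may assume that $t>1$. Let $0<a<\varphi(t)$. Choose a compact set $S'\subset S$ such that $t'=\lambda(S')/v_d$ satisfies $\varphi(t')>a$. Then $a<t'$ and $h(a,t')>1$. Choose $q>1$ such that $sS'\subset S$ for $1\le s\le q^2$, and let $n_k=\lceil q^k\rceil$.

For large $k$ and $n_k\le n\le n_{k+1}$, we have $1\le r_{n_k}/r_n\le q^2$, so that
$$N_n(x+r_nS)\ge N_{n_k}(x+r_{n_k}S').$$
By (3), the right side is binomial with mean $(t'+o(1))\log k$. By Chernoff's bound, it is at most $a\ell_{n_{k+1}}$ with probability at most $k^{-h(a,t')+o(1)}$. This is summable, so the lower limit in (6) is at least $a$ with probability one. Let $a\uparrow\varphi(t)$.

*Upper bound.* Let $\varphi(t)<a<t$, so that $h(a,t)<1$. Choose $\gamma>1$ with $\gamma h(a,t)<1$, and put $n_k=\lceil\exp(k^\gamma)\rceil$ and $S_k=x+r_{n_k}S$.

The expectations $E\,N_{n_{k-1}}(S_k)=O(\ell_{n_k}n_{k-1}/n_k)$ are summable. Hence, with probability one, $N_{n_{k-1}}(S_k)=0$ for all large $k$.

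The variables $N_{n_k}(S_k)-N_{n_{k-1}}(S_k)$ are independent and binomial, with means $(t+o(1))\ell_{n_k}$. By Stirling's formula, the $k$th one equals $\lfloor a\ell_{n_k}\rfloor$ with probability
$$\exp\big(-(h(a,t)+o(1))\ell_{n_k}\big)=k^{-\gamma h(a,t)+o(1)} .$$
These probabilities have a divergent sum. By the second Borel–Cantelli lemma, the lower limit in (6) is at most $a$ with probability one. Let $a\downarrow\varphi(t)$. □
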